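# Sharp Convergence Conditions for Directional Halley and Quasi-Halley Methods in $n$ Variables

Claude

*Autonomous unpublished manuscript*

The directional Halley method for one equation in $n$ unknowns is shown to converge under conditions that involve no third derivative. Let $M$ bound the Hessian on a ball about the starting point, let $1/L$ bound the initial directional derivatives from below, and let $B/L$ bound the initial residual. Along the gradient, Kantorovich's condition $MLB\le\frac12$ suffices, on Kantorovich's ball. The corresponding optimal condition suffices for every nondecreasing concave radial bound on the Hessian, and for Smale's bound. For arbitrary directions in a cone, and a ball of radius $5B$, the condition $MLB\le(\sqrt{41}-5)/4$ suffices, and for $n\ge2$ no larger constant works for all cones. Except in the borderline cases of the Kantorovich-type conditions, convergence is cubic if the Hessian is Lipschitz near the limit. The quasi-Halley method is cubic when $MLB<\frac12$, even without this last assumption.

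## 1. Introduction

We write $\mathbf x$ for the current iterate and $\mathbf x_+$ for its successor, and use the subscript $+$ for quantities evaluated at $\mathbf x_+$. Vector norms are Euclidean, the Hessian $f''$ carries the operator norm, and balls are closed. An iteration that reaches a zero stays there.

For the equation
$$f(\mathbf x)=0,\qquad \mathbf x\in\mathbb R^n, \tag{1}$$
Levin and Ben-Israel [6] introduced the *directional Halley method*
$$\mathbf x_+:=\mathbf x-\frac{f(\mathbf x)}{\nabla f(\mathbf x)\cdot\mathbf d-\dfrac{f(\mathbf x)\,\mathbf d\cdot f''(\mathbf x)\mathbf d}{2\,\nabla f(\mathbf x)\cdot\mathbf d}}\;\mathbf d \tag{2}$$
and, for $\mathbf d$ along the gradient, the *directional quasi-Halley method*
$$\mathbf x_+:=\mathbf x+\frac{\mathbf u}{1-f(\mathbf x+\mathbf u)/f(\mathbf x)},\qquad \mathbf u:=-\frac{f(\mathbf x)}{\nabla f(\mathbf x)\cdot\mathbf d}\,\mathbf d . \tag{3}$$
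Here $\mathbf u$ is the directional Newton step of [7]. Throughout, $B,L,M$ are positive constants, $f$ is twice differentiable on a neighbourhood of a ball $X_0$ centred at the starting point $\mathbf x^0$, and
$$|f(\mathbf x^0)|\le B/L. \tag{4}$$
Two rules for the directions are considered. Under the *cone rule* the $\mathbf d^k$ are taken, in any manner, from a set $\mathcal D$ of unit vectors with
$$\nabla f(\mathbf x^0)\cdot\mathbf d\ge 1/L\qquad(\mathbf d\in\mathcal D). \tag{5}$$
This covers the "nearly constant" directions of [6], which lie in the circular cone about $\nabla f(\mathbf x^0)$ generated by a vector $\mathbf d^0$ satisfying (5). Under the *gradient rule*,
$$\mathbf d^k=\nabla f(\mathbf x^k)/\|\nabla f(\mathbf x^k)\|,\qquad \|\nabla f(\mathbf x^0)\|\ge 1/L. \tag{6}$$

Theorems 1 and 2 of [6] give cubic convergence of (2), for nearly constant and for gradient directions, if $\|f''\|\le M$ and $\|f'''\|\le N$ on $X_0$ and
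$$CLB<\frac12,\qquad C^2:=M^2+\frac23\,\frac{N}{L(1-\frac12MLB)}. \tag{7}$$
The radius of $X_0$ there is $R(CLB)$, where
$$R(h):=\frac{2B}{1+\sqrt{1-2h}}. \tag{8}$$
The values of $B$ allowed by (7) shrink to zero as $N$ grows.

Later work on directional iterations includes Argyros [1] on Newton's method and Argyros, Hernández, Hilout and Romero [2] on Chebyshev-type methods. More is known about Halley's method for operators with invertible derivative, a setting that includes (1) only when $n=1$. Ling and Xu [8] proved a majorant theorem containing the cubic-polynomial criterion of Han and Wang and a Smale-type criterion. It requires a bound on the variation of $f''$. Argyros and Ren [3] used a centred Lipschitz condition on $f''$, and the aim of dispensing with some of the usual conditions goes back at least to Ezquerro and Hernández [4]. For surjective derivatives, Roubal and Valdman [9, Proposition 4.1] showed that *some* Halley sequence converges under a cubic-polynomial criterion.

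We remove the third derivative from the convergence criterion for (2) and find the exact constants.

- Under the cone rule, with $\|f''\|\le M$ on the ball of radius $5B$, the condition $MLB\le h_*:=(\sqrt{41}-5)/4=0.35078\ldots$ suffices. For cones of half-angle at most $18^\circ$, $MLB\le\frac12$ suffices. See § 2, Theorem 1.
- For $n\ge2$, no constant larger than $h_*$ works for all cones. See Theorem 2.
- If $N$ is known, then under the cone rule $C$ may be replaced by $\max\{M,\frac23\sqrt{N/L}\}$, both in (7) and in the radius. See Theorem 3.
- Under the gradient rule, let $\|f''(\mathbf x)\|\le\ell(\|\mathbf x-\mathbf x^0\|)$ with $\ell$ nondecreasing and concave, or of Smale's form. Then the method converges whenever the associated majorant has a zero. Otherwise (1) may have no solution. For $\ell\equiv M$ the criterion is $MLB\le\frac12$. See § 3, Theorem 4.

The order of (3) was left open in [6, § 7]. In § 4 we show that it is cubic when $MLB<\frac12$. The criteria are compared in § 5.

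The proofs for (2) use the sign of the residual. A step that stops short of a zero obeys the usual Kantorovich estimates [5]. A step that passes a zero does not, but a large residual of the opposite sign forces a large slope at the new point.

## 2. The directional Halley method with directions in a cone

Let $f(\mathbf x)\ne0$, and let $\mathbf d$ be a unit vector with $g:=\nabla f(\mathbf x)\cdot\mathbf d>0$. Put
$$\mathbf e:=-\operatorname{sgn}f(\mathbf x)\,\mathbf d,\quad F(u):=\operatorname{sgn}f(\mathbf x)\,f(\mathbf x+u\mathbf e),\quad \eta:=\frac{|f(\mathbf x)|}{g},\quad \kappa:=F''(0). \tag{9}$$
Then $F(0)=g\eta$ and $F'(0)=-g$. The iteration (2) reads $\mathbf x_+=\mathbf x+s\mathbf e$, where
$$s=\frac{\eta}{1-\kappa\eta/(2g)},\qquad\text{so that}\qquad gs-F(0)=\tfrac12\kappa\eta s . \tag{10}$$
As in [6, (21)], the quadratic Taylor polynomial of $F$ takes at $s$ the value
$$Q:=F(0)-gs+\tfrac12\kappa s^2=\tfrac12\kappa s(s-\eta)=\frac{\kappa^2\eta s^2}{4g}. \tag{11}$$
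The method is unchanged by translating or dilating $\mathbf x$, and by multiplying $f$ by a nonzero constant.

**Lemma 1.** *Let $|\kappa|\le m$. If $m\eta\le g/2$, then the step is defined and*
$$\tfrac45\eta\le s\le\frac{\eta}{1-m\eta/(2g)}\le\tfrac43\eta. \tag{12}$$
*If $F(0)-gr+\frac12mr^2\le0$ for some $r>0$, then $m\eta\le g/2$ and $s\le r$.*

*Proof.* The first assertion follows from (10). In the second, $gr\ge g\eta+\frac12mr^2\ge r\sqrt{2mg\eta}$ gives $m\eta\le g/2$ and $\eta\le r$. Hence $r(1-m\eta/(2g))\ge r-mr^2/(2g)\ge\eta$. $\square$

The next inequality is known from the interpolation theory of functions with Lipschitz gradient, see [13], [10]. We include the proof to show where the bound on $f''$ is needed.

**Lemma 2.** *If $s>0$ and $\|f''\|\le1$ on the ball of radius $s$ about $\mathbf x$, then*
$$F(s)\ge F(0)-gs-\tfrac12s^2+z^2,\qquad z:=\tfrac12\|\nabla f(\mathbf x_+)-\nabla f(\mathbf x)-s\mathbf d\|. \tag{13}$$

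*Proof.* Replacing $(f,\mathbf d)$ by $(-f,-\mathbf d)$ if necessary, assume $f(\mathbf x)>0$. Let $\mathbf W:=\nabla f(\mathbf x_+)-\nabla f(\mathbf x)$, $\mathbf Z:=\frac12(\mathbf W+s\mathbf e)$ and $\mathbf y:=\mathbf x_+-\mathbf Z$. Then $\|\mathbf Z\|=z$ and $\|\mathbf y-\mathbf x\|=\frac12\|s\mathbf e-\mathbf W\|\le s$. Taylor's formula at $\mathbf x$ and at $\mathbf x_+$ gives
$$f(\mathbf x)+\nabla f(\mathbf x)\cdot(s\mathbf e-\mathbf Z)-\tfrac12\|s\mathbf e-\mathbf Z\|^2\le f(\mathbf y)\le f(\mathbf x_+)-\nabla f(\mathbf x_+)\cdot\mathbf Z+\tfrac12z^2 .$$
Rearrange, using $(\mathbf W+s\mathbf e)\cdot\mathbf Z=2z^2$. $\square$

We say that convergence has *order at least $p$* if $\|\mathbf x^{k+1}-\mathbf x^*\|=O(\|\mathbf x^k-\mathbf x^*\|^p)$.

**Lemma 3.** *Let $f''$ be bounded on $X_0$. Suppose that the iterates (2) lie in $X_0$ and converge to a zero $\mathbf x^*$, with $0<s_k\le\frac43\eta_k$ and $\inf_k g_k>0$. Then the order is at least 2. It is at least 3 if $f''$ is Lipschitz near $\mathbf x^*$ in $X_0$.*

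*Proof.* Write $f_k:=f(\mathbf x^k)$. Both $\eta_k$ and $s_k$ are $O(|f_k|)$. Taylor's formula and (10) give $f_{k+1}=O(|f_k|^2)$. In the Lipschitz case, (11) gives $f_{k+1}=O(|f_k|^3)$.

Thus $|f_{k+1}|\le\frac12|f_k|$ for large $k$, and $\|\mathbf x^{k+1}-\mathbf x^*\|\le\sum_{j>k}s_j=O(|f_{k+1}|)$. Since $f_k=O(\|\mathbf x^k-\mathbf x^*\|)$, the assertions follow. $\square$

**Theorem 1.** *Assume (4) and the cone rule (5). Let $X_0$ have radius $5B$, and let $\|f''\|\le M$ on $X_0$. Suppose that one of the following holds:*

(i) $MLB\le h_*=(\sqrt{41}-5)/4$;

(ii) *$MLB\le\frac12$, and $\mathbf d\cdot\mathbf d'\ge\frac45$ for all $\mathbf d,\mathbf d'\in\mathcal D$.*

*Then:*

(a) *The iterates (2) are defined and remain in $X_0$.*

(b) *They converge to a zero $\mathbf x^*\in X_0$ of $f$.*

*If $MLB<\frac12$, which is always so in case (i), then also:*

(c) *The order is at least 2. It is at least 3 if $f''$ is Lipschitz near $\mathbf x^*$ in $X_0$, whatever the Lipschitz constant.*

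Note: since $\cos36^\circ>\frac45$, the condition on $\mathcal D$ in (ii) holds in any circular cone of half-angle at most $18^\circ$.

*Proof.* Put $h:=MLB$. Replacing $f$ by $\mathbf y\mapsto ML^2f(\mathbf x^0+\mathbf y/(ML))$, we may assume $M=L=1$ and $B=h$. For a number $\lambda\in(0,1]$, chosen at the end, define
$$\Gamma(\mathbf v):=\begin{cases}\lambda-\|\mathbf v-\nabla f(\mathbf x^0)\| &\text{in case (i)},\\[2pt] \inf_{\mathbf d\in\mathcal D}\mathbf v\cdot\mathbf d-(1-\lambda)&\text{in case (ii)}.\end{cases} \tag{14}$$
In both cases $\Gamma$ is 1-Lipschitz, and $\mathbf v\cdot\mathbf d\ge\Gamma(\mathbf v)+1-\lambda$ for $\mathbf d\in\mathcal D$. At a point $\mathbf x$ let
$$a:=\sqrt{2|f(\mathbf x)|},\qquad G:=\Gamma(\nabla f(\mathbf x)),\qquad E:=a^2/G .$$
The property to be propagated is
$$0<a\le G,\qquad\text{and in case (i) also}\quad a\le0.575\,\lambda . \tag{15}$$

**Claim.** *Let (15) hold at $\mathbf x$, and let the ball of radius $\frac23E$ about $\mathbf x$ lie in $X_0$. Then for every $\mathbf d\in\mathcal D$ the step is defined and $0<s\le\frac43\eta\le\frac23E$. Moreover, either $f(\mathbf x_+)=0$, or (15) holds at $\mathbf x_+$ and $E_+\le E/\sqrt2$.*

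Since $g\ge G\ge a$, we have $\eta=a^2/(2g)\le E/2\le a/2\le g/2$. Lemma 1 with $m=1$ gives the bounds on $s$. In particular $s\le\frac23a$.

*Proof of the Claim when $F(s)>0$.* Taylor's formula gives
$$a_+^2\le a^2-2gs+s^2\le(a-s)^2 .$$
Hence $a_+\le a-s\le G-s\le G_+$, and (15) persists. By (10), $a^2-2gs+s^2=s^2-\kappa\eta s$. This is at most $2\eta^2$, because $s\le\eta$ when $\kappa<0$, and $s\le\frac43\eta$ when $\kappa\ge0$. So $E_+\le a_+\le\sqrt2\,\eta\le E/\sqrt2$.

*Proof of the Claim when $F(s)<0$.* By Lemma 2 and (10),
$$a_+^2+2z^2\le A:=2gs-a^2+s^2=\kappa\eta s+s^2\le\tfrac79E^2 . \tag{16}$$
In particular $A>0$ and $a_+\le a$. We show below that
$$\Gamma(\nabla f(\mathbf x)+s\mathbf d)\ge\sqrt{3A}. \tag{17}$$
Given this, $G_+\ge\sqrt{3A}-2z$. By the Cauchy–Schwarz inequality and (16), $a_++2z\le\sqrt{3A}$. Hence $a_+\le G_+$, and (15) persists. Further,
$$(\sqrt3-1)\sqrt A\,\bigl(\sqrt{3A}-2z\bigr)-(A-2z^2)=2\Bigl(z-\tfrac{\sqrt3-1}{2}\sqrt A\Bigr)^2\ge0 .$$
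Therefore $E_+\le(\sqrt3-1)\sqrt A\le(\sqrt3-1)\frac{\sqrt7}{3}E<E/\sqrt2$.

*Proof of (17).* Define $\tau\in(0,\frac13]$ by $\tau(1+\tau)=s^2/a^2$. By (10), the number $\tau':=2gs/a^2-1=\kappa\eta s/a^2$ satisfies $\tau'(1+\tau')=\kappa s^2/a^2\le\tau(1+\tau)$. Hence $\tau'\le\tau$, and
$$A=a^2\tau'+s^2\le\bar A:=a^2\tau(2+\tau)\le\tfrac79a^2 . \tag{18}$$
Note that $\sqrt{3\bar A}=a\sqrt\tau\sqrt{6+3\tau}$ and $s=a\sqrt\tau\sqrt{1+\tau}$. For $0\le c\le1$, the function $\sqrt{6+3\tau}-c\sqrt{1+\tau}$ is positive and increasing in $\tau\ge0$.

In case (ii), the left side of (17) is at least $a+\frac45s$. This suffices, since
$$\sqrt{3\bar A}-\tfrac45s\le a\Bigl(\sqrt{7/3}-\tfrac8{15}\Bigr)<a .$$

In case (i), let $\mathbf p:=\nabla f(\mathbf x)-\nabla f(\mathbf x^0)$. Then $\|\mathbf p\|\le\lambda-a$ and $\mathbf p\cdot\mathbf d\le g-1\le g-\lambda$, so
$$\|\mathbf p+s\mathbf d\|^2\le(\lambda-a)^2+a^2-2\lambda s+A .$$
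Since $\sqrt{3A}\le\sqrt{7/3}\,a<\lambda$, it is enough to bound the right side by $(\lambda-\sqrt{3A})^2$. This is equivalent to
$$\lambda\bigl(\sqrt{3A}-s\bigr)+a^2-A\le\lambda a . \tag{19}$$
The left side of (19) increases with $A$ on $[0,\frac34\lambda^2]$, an interval containing $\bar A$. Replace $A$ by $\bar A$ and divide by $\lambda a$. With $y:=\sqrt\tau$, the left side becomes
$$y\bigl(\sqrt{6+3\tau}-\sqrt{1+\tau}\bigr)+\frac a\lambda(1-2\tau-\tau^2)\le P(y):=1.492\,y+0.575\,(1-2y^2-y^4).$$
Here we used $\sqrt7-2/\sqrt3<1.492$ and $1-2\tau-\tau^2>0$. Now $P(\frac12)=0.9975625$, $P'(\frac12)=0.0545$ and $P''\le-2.3$. Consequently
$$P(y)\le0.9975625+0.0545^2/4.6<1 .$$
This proves (19), (17) and the Claim.

*The start in case (i).* Assume $f(\mathbf x^0)\neq0$. At $\mathbf x^0$ we have $g\ge1$ and $\eta\le h$, so $s\le\sigma:=2h/(2-h)$ by Lemma 1. By (10),
$$2F(s)=-\kappa\eta s+2\int_0^s(s-u)F''(u)\,du ,$$
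whence $a_1^2\le\eta s+s^2$. Equality would require $|\kappa|=1$ and $F''=-\kappa$ almost everywhere on $[0,s]$. The Lipschitz function $F'$ would then be affine there with slope $-\kappa$, contradicting $F''(0)=\kappa$. Thus
$$a_1<\sqrt{\sigma(h+\sigma)},\qquad \|\nabla f(\mathbf x^1)-\nabla f(\mathbf x^0)\|\le\sigma .$$
The inequality $\sigma+\sqrt{\sigma(h+\sigma)}\le1$ is equivalent to $\sigma(2+h)\le1$, that is, to $2h^2+5h-2\le0$, or $h\le h_*$. The quantity $\sqrt{\sigma(h+\sigma)}$ increases with $h$, and at $h_*$ it equals $(11-\sqrt{41})/8<0.575$. So, unless $f(\mathbf x^1)=0$, we can fix $\lambda<1$ such that (15) holds at $\mathbf x^1$.

Also $\sigma\le1.213\,h$ and $E_1\le a_1\le1.64\,h$. Therefore
$$\sigma+\tfrac23E_1\sum_{j\ge0}2^{-j/2}\le\bigl(1.213+\tfrac23\cdot1.64\,(2+\sqrt2)\bigr)h<5h .$$

*The start in case (ii).* Take $\lambda:=\max\{\sqrt{2h},\,0.95\}$. Then $G_0\ge\lambda\ge a_0$, so (15) holds at $\mathbf x^0$ unless $f(\mathbf x^0)=0$. Also $E_0\le2h/0.95$, and $\frac23E_0\sum_{j\ge0}2^{-j/2}<5h$.

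*Conclusion.* In both cases these sums show, by induction, that the ball required in the Claim lies in $X_0$ at every step. The iterates are therefore defined and form a path of length less than $5h$. Since $G_k$ is bounded, $|f(\mathbf x^k)|=\frac12E_kG_k\to0$. This proves (a) and (b). If $h<\frac12$, then $g_k\ge1-\lambda>0$, and Lemma 3 gives (c). $\square$

The constant $\frac12$ in (ii) is best possible, since $h-x_1+\frac12x_1^2$ has no zero when $h>\frac12$. The constant in (i) is also best possible.

**Theorem 2.** *Let $n\ge2$ and $MLB>h_*$. There exist a real analytic $f$ on $\mathbb R^n$, with $\|f''\|\le M$ and $f'''$ bounded everywhere, a point $\mathbf x^0$ satisfying (4), and directions satisfying (5), such that (2) does not converge to a zero of $f$. All the directions make the same angle with $\nabla f(\mathbf x^0)$.*

*Proof.* Normalize $M=L=1$ and fix $h$ with $h_*<h\le\min\{B,\frac12\}$. It suffices to treat $n=2$. For small $\varepsilon>0$ let $c:=\sqrt{1-\varepsilon^2}$ and
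$$f(\mathbf x):=h+\frac{x_2}{\varepsilon}+\chi(x_1),\qquad \chi(t):=2\varepsilon^2\log\cosh\frac t\varepsilon-\frac{t^2}2 .$$
Then $\chi''(t)=2\operatorname{sech}^2(t/\varepsilon)-1\in[-1,1]$, $\chi'''$ is bounded, and $\chi(t)\le2\varepsilon|t|-\frac12t^2$.

Take $\mathbf x^0=\mathbf 0$, $\mathbf d^0=(-c,\varepsilon)$, and $\mathbf d^k=(c,\varepsilon)$ for $k\ge1$. Each direction has inner product 1 with $\nabla f(\mathbf x^0)=(0,1/\varepsilon)$. The first step has length $s=h/(1-c^2h/2)$ and leads to $\mathbf x^1=(cs,-\varepsilon s)$.

As long as they are defined, the later iterates lie on the line $\{(cu,\varepsilon(u-2s)):u\in\mathbb R\}$. On this line
$$f\le h-2s+(1+2\varepsilon)|u|-\tfrac12c^2u^2\le h-2s+\frac{(1+2\varepsilon)^2}{2c^2}. \tag{20}$$
As $\varepsilon\to0$, the last expression tends to $(2-5h-2h^2)/(4-2h)<0$. So for small $\varepsilon$ the line contains no zero of $f$. $\square$

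**Remark 1.** For $h=h_*$ in this example, (20) shows that the zeros on the line have $|u|\to1$ as $\varepsilon\to0$. Hence the radius $5B$ in Theorem 1(i) cannot be lowered below $B/h_*=2.85\ldots B$. In particular, a radius of the form (8) would not do.

The example has a large third derivative. A bound on the third derivative restores the radius (8), for every cone.

**Theorem 3.** *Assume (4) and the cone rule (5). Let $N\ge0$ and*
$$T:=C_0LB\le\frac12,\qquad C_0:=\max\Bigl\{M,\ \frac23\sqrt{N/L}\Bigr\}. \tag{21}$$
*Let $X_0$ have radius $R(T)$, and on $X_0$ let $\|f''\|\le M$ and let $f''$ be $N$-Lipschitz. Then (a) and (b) of Theorem 1 hold. If $T<\frac12$, the order is at least 3.*

*Proof.* Normalize $C_0=L=1$, so that $\|f''\|\le1$ and $N\le\frac94$. The radius of $X_0$ is then the smaller zero $r_1\le1$ of $\varphi(t):=T-t+\frac12t^2$. Let $t$ be the length of the path from $\mathbf x^0$ to the current iterate. We show by induction that $t\le r_1$ and $|f(\mathbf x)|\le\varphi(t)$. This holds at $\mathbf x^0$.

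If $f(\mathbf x)\ne0$, then $t<r_1$ and $g\ge1-t>0$. For $\psi(u):=F(0)-gu+\frac12u^2$ and $u\ge0$,
$$\varphi(t+u)-\psi(u)\ge(g-1+t)u\ge0 . \tag{22}$$
Thus $\psi(r_1-t)\le0$, and Lemma 1 gives $\theta:=\eta/g\le\frac12$ and $t+s\le r_1$. Also $F(s)\le\psi(s)\le\varphi(t+s)$.

For the lower bound, (11) and (12) give
$$F(s)\ge Q-\tfrac38s^3\ge Q-\tfrac12g\theta s^2,\qquad \psi(s)=Q+\tfrac12(1-\kappa)s^2,\qquad 2Q=\tfrac12\kappa^2\theta s^2 .$$
Moreover $\kappa^2\theta+1-\kappa-\theta=(1-\kappa)(1-\theta(1+\kappa))\ge0$. With (22), these yield
$$F(s)+\varphi(t+s)\ge\tfrac12\theta(1-g)s^2+(g-1+t)s .$$
If $g\le1$, both terms on the right are nonnegative. If $g>1$, their sum is nonnegative because $\frac12\theta s\le1$. The induction is complete.

The path has length at most $r_1$, so the iterates converge in $X_0$, and $|f(\mathbf x^k)|\le\frac54g_ks_k\to0$. If $T<\frac12$, then $g_k\ge1-r_1>0$ and Lemma 3 applies. $\square$

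## 3. The Halley method along the gradient

Here the bound on the Hessian may grow with the distance from $\mathbf x^0$. The resulting majorant is the one used for Newton's method by Kantorovich [5] and Wang [12].

**Definition 1.** A function $\ell:[0,r]\to[0,\infty)$ is *admissible* if either

(A) $\ell$ is continuous, nondecreasing and concave, or

(B) $\ell(t)=m/(1-\gamma t)^3$, with $m,\gamma>0$ and $\gamma r\le1-1/\sqrt2$.

Admissibility is preserved by positive rescaling of the variable and of the values. It is also preserved on passing to $u\mapsto\ell(s+u)$ on $[0,r']$, where $s\ge0$ and $s+r'\le r$. In case (B) the new parameter is $\gamma'=\gamma/(1-\gamma s)$, and $1-\gamma'r'\ge1-\gamma r$.

**Theorem 4.** *Assume (4) and the gradient rule (6). Let $\ell$ be admissible on $[0,t^*]$, where $t^*$ is the first positive zero of*
$$\varphi(t):=\frac{B-t}{L}+\int_0^t(t-u)\,\ell(u)\,du . \tag{23}$$
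*Let $X_0$ have radius $t^*$, and let*
$$\|f''(\mathbf x)\|\le\ell(\|\mathbf x-\mathbf x^0\|)\qquad(\mathbf x\in X_0). \tag{24}$$
*Then (a) and (b) of Theorem 1 hold, and whenever $f(\mathbf x^k)\ne0$,*
$$\|\mathbf x^k-\mathbf x^*\|\le\min\Bigl\{\bigl(\tfrac35\bigr)^kt^*,\ \frac{2|f(\mathbf x^k)|}{\|\nabla f(\mathbf x^k)\|}\Bigr\}.$$
*If $\varphi'(t^*)<0$, then (c) holds as well.*

Instead of bounding the length of the path by a majorizing sequence, we enclose the iterates in nested balls. Admissibility enters through the following lemma, proved in Appendix A.

**Lemma 4.** *Let $\ell$ be admissible on $[0,1]$. Put*
$$\omega(t):=\int_0^t\ell,\qquad m:=\ell(0),\qquad \bar m:=\ell(1),\qquad \delta:=\omega(1),\qquad \eta:=1-\int_0^1\omega .$$
*If $\delta\le1$ and $0<s\le\eta/(1-m\eta/2)$, then*
$$\omega(s)<1,\qquad \omega(s)^2\le4(1-s), \tag{25a}$$
$$s-\eta+\frac{\bar ms^2}{8}+\int_0^s\Bigl|\frac s2-u\Bigr|\,\ell(u)\,du\le\frac s2 . \tag{25b}$$

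Let $f(\mathbf x)\ne0$ and $g=\|\nabla f(\mathbf x)\|>0$, and define $\mathbf e$ by (9) with $\mathbf d=\nabla f(\mathbf x)/g$. Denote by $D(\mathbf x,r)$ the ball that has the segment $[\mathbf x,\mathbf x+r\mathbf e]$ as a *diameter*. Call the pair $(\mathbf x,r)$ *controlled* if $D(\mathbf x,r)\subset X_0$ and there is an admissible $\ell$ on $[0,r]$ with two properties:

- $\|f''(\mathbf y)\|\le\ell(\|\mathbf y-\mathbf x\|)$ for $\mathbf y\in D(\mathbf x,r)$;
- $r$ is the first positive zero of
$$\psi(t):=|f(\mathbf x)|-gt+\int_0^t(t-u)\,\ell(u)\,du . \tag{26}$$

**Lemma 5.** *If $(\mathbf x,r)$ is controlled, then $r\le2\eta$, the step is defined, $0<s\le\frac43\eta$, and $\mathbf x_+\in D(\mathbf x,r)$. If $f(\mathbf x_+)\ne0$, there is a controlled pair $(\mathbf x_+,r_+)$ with*
$$D(\mathbf x_+,r_+)\subset D(\mathbf x,r),\qquad r_+\le\tfrac35r .$$

*Proof.* Normalize so that $f(\mathbf x)>0$ and $g=r=1$. Then $\nabla f(\mathbf x)=-\mathbf e$. Since $\psi(1)=0$, the number $\eta$ of (9) agrees with that of Lemma 4.

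As 1 is the first zero of $\psi$, we have $\psi'(1)\le0$, that is, $\delta\le1$. Convexity of $\omega$ gives $\omega(t)\le\delta t$, so $\eta\ge\frac12$. Since $\eta-1+\frac12m\le\psi(1)=0$, Lemma 1 gives (12) and $\frac25\le s\le1$. This proves the first assertions and shows that Lemma 4 applies.

Put $\mathbf w(u):=f''(\mathbf x+u\mathbf e)\mathbf e$ and $\mathbf W:=\int_0^s\mathbf w(u)\,du$. Then $\|\mathbf w(u)\|\le\ell(u)$, $\|\mathbf W\|\le\omega(s)<1$, and
$$\nabla f(\mathbf x_+)=\mathbf W-\mathbf e,\qquad f(\mathbf x_+)=\eta-s+\int_0^s(s-u)\,\mathbf w(u)\cdot\mathbf e\,du .$$
Hence $g_+>0$. Let $c$ be the cosine of the angle between $\mathbf e$ and $\mathbf e-\mathbf W$. The distance from $\mathbf e$ to the line spanned by $\mathbf e-\mathbf W$ is at most $\|\mathbf W\|$. With (25a), we obtain
$$g_+c=1-\mathbf W\cdot\mathbf e>0,\qquad 1-c^2\le4(1-s). \tag{27}$$

Suppose $f(\mathbf x_+)\ne0$. Then $\mathbf e\cdot\mathbf e_+=c\operatorname{sgn}f(\mathbf x_+)$. For $r_+\le1$, the inclusion $D(\mathbf x_+,r_+)\subset D(\mathbf x,1)$ means $\|(s-\frac12)\mathbf e+\frac12r_+\mathbf e_+\|\le\frac12(1-r_+)$. After squaring, this becomes
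$$r_+\Bigl(\tfrac12+\bigl(s-\tfrac12\bigr)\,\mathbf e\cdot\mathbf e_+\Bigr)\le s(1-s). \tag{28}$$
The factor multiplying $r_+$ is nonnegative. In each of the two cases below we choose a function $\ell_+$ and form $\psi_+$ from it by (26) at $\mathbf x_+$.

*The case $f(\mathbf x_+)>0$.* Here $0<f(\mathbf x_+)\le\psi(s)$, so $\rho:=1-s>0$. Take $\ell_+(u):=\ell(s+u)$. By (27), $g_+c\ge1-\omega(s)=-\psi'(s)$. Therefore
$$\psi_+(c\rho)\le\psi(s)+\psi'(s)\rho+\int_0^\rho(\rho-u)\,\ell(s+u)\,du=\psi(1)=0 .$$
So $\psi_+$ has a first positive zero $r_+\le c(1-s)\le\frac35$. Since $s\ge\frac14$,
$$c\Bigl(\tfrac12+\bigl(s-\tfrac12\bigr)c\Bigr)=sc^2+\tfrac12c(1-c)\le sc^2+\tfrac14(1-c^2)\le s ,$$
and (28) follows. For $\mathbf y\in D(\mathbf x_+,r_+)\subset D(\mathbf x,1)$ we have $\|\mathbf y-\mathbf x\|\le s+\|\mathbf y-\mathbf x_+\|\le1$. Thus $\ell_+$ bounds the Hessian as required.

*The case $f(\mathbf x_+)<0$.* Take $\ell_+\equiv\bar m$. By (27) and (25b),
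$$\begin{aligned}\psi_+\Bigl(\frac{cs}2\Bigr)&\le-f(\mathbf x_+)-\frac s2(1-\mathbf W\cdot\mathbf e)+\frac{\bar ms^2}8\\ &=s-\eta-\frac s2+\frac{\bar ms^2}8-\int_0^s\Bigl(\frac s2-u\Bigr)\mathbf w(u)\cdot\mathbf e\,du\le0 .\end{aligned}$$
So $\psi_+$ has a first positive zero $r_+\le cs/2\le\frac12$. By (27), the left side of (28) is at most
$$\frac s2\Bigl((1-s)c^2+\tfrac12c(1-c)\Bigr)\le\frac s2\Bigl(1-s+\tfrac14(1-c^2)\Bigr)\le s(1-s).$$
The new ball therefore lies in $D(\mathbf x,1)$, where $\|f''\|\le\bar m$. $\square$

*Proof of Theorem 4.* Assume $f(\mathbf x^0)\ne0$. The function (26) formed at $\mathbf x^0$ is at most $\varphi$, so it has a first positive zero $r_0\le t^*$. The pair $(\mathbf x^0,r_0)$ is controlled.

Lemma 5 yields nested balls $D(\mathbf x^k,r_k)\subset X_0$ of diameter $r_k\le\min\{(\frac35)^kt^*,2\eta_k\}$, each containing all later iterates. Either a zero is reached, or the balls shrink to a point $\mathbf x^*$ and $|f(\mathbf x^k)|\le g_kr_k\to0$. This gives (a), (b) and the error bound.

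By (24), $\|\nabla f\|\ge1/L-\int_0^{t^*}\ell=-\varphi'(t^*)$ on $X_0$. So (c) follows from Lemma 3. $\square$

**Corollary 1.** *Assume (4) and the gradient rule (6). Conclusions (a) and (b) hold in each of the following cases, and (c) holds as well if the zero $t^*$ of the corresponding majorant (23) is simple.*

1. *$MLB\le\frac12$, and $\|f''\|\le M$ on the ball $X_0$ of radius $R(MLB)$.*
2. *(24) holds with $\ell(t)=M_0+Nt^p$, where $M_0,N\ge0$ and $0<p\le1$, and the radius of $X_0$ is the first positive zero of $\dfrac{B-t}L+\dfrac{M_0t^2}2+\dfrac{Nt^{2+p}}{(1+p)(2+p)}$, assumed to exist.*
3. *$\gamma>0$, $\gamma B\le3-2\sqrt2$, and (24) holds with $\ell(t)=\dfrac{2\gamma}{L(1-\gamma t)^3}$, where the radius of $X_0$ is the first positive zero of $B-t+\dfrac{\gamma t^2}{1-\gamma t}$.*

*Proof.* In the first two cases $\ell$ is of type (A). In the third, the stated function is $L\varphi$, and it has a zero in $(0,1/\gamma)$ exactly when $\gamma B\le3-2\sqrt2$. The inequality $\varphi'(t^*)\le0$ reads $(1-\gamma t^*)^{-2}\le2$, so $\ell$ is of type (B). $\square$

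**Remark 2.** The requirement that $\varphi$ have a zero is optimal for each $\ell$. Suppose $\ell$ is nonnegative, continuous and nondecreasing on $[0,r)$, where $r\le\infty$, and $\varphi>0$ there. Then
$$f(\mathbf x):=\frac{B-x_1}{L}+\int_0^{|x_1|}(|x_1|-u)\,\ell(u)\,du$$
satisfies the bounds in (4), (6) and (24) for $\mathbf x^0=\mathbf 0$ and $\|\mathbf x\|<r$, and has no zero there.

**Remark 3.** Monotonicity of $\ell$ alone is not enough in Theorem 4. Let $n=1$, $x^0=0$, $L=1$ and $B=\frac14$. Let $\ell$ equal 1 on $[0,\frac27-\varepsilon]$, equal 45 from $\frac27$ on, and be linear in between. As $\varepsilon\to0$, the minimum of $\varphi$ tends to $\frac1{196}-\frac{25}{49\cdot90}<0$, so $\varphi$ has a zero for small $\varepsilon$.

Let $f(0)=\frac14$ and $f'(0)=-1$. Let $f''$ interpolate linearly the values $1,-1,-1,-K$ at $0,\varepsilon,\frac27-\varepsilon,\frac27$, and be constant on either side of $[0,\frac27]$. For $40\le K\le45$, (24) holds and $x^1=\frac27$. At $x^1$, the expression $2(f')^2-ff''$ tends to $(648-15K)/196$ as $\varepsilon\to0$. So for small $\varepsilon$ it vanishes for some $K\in(40,45)$, and then $x^2$ is undefined.

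## 4. The directional quasi-Halley method

For $n=1$, (3) is the Newton–secant method, whose local order three is classical [11]. Its secant form allows the majorizing sequence of [6] to be used with $M$ in place of $C$.

**Theorem 5.** *Assume (4) and either rule (5) or (6). Let $h:=MLB<\frac12$, let $X_0$ have radius $R(h)$, and let $\|f''\|\le M$ on $X_0$. Then the iterates (3) are defined, remain in $X_0$, and converge with order at least 3 to a zero $\mathbf x^*$. Moreover*
$$\|\mathbf x^k-\mathbf x^*\|\le\frac{2\sqrt{1-2h}}{ML}\,\frac{q^{3^k}}{1-q^{3^k}},\qquad q:=\frac{1-\sqrt{1-2h}}{1+\sqrt{1-2h}}, \tag{29}$$
*with equality for a quadratic polynomial.*

*Proof.* Normalize $M=L=1$. Let $r_1<r_2$ be the zeros of $\varphi(t):=h-t+\frac12t^2$, so that $q=r_1/r_2$. Let $y^k$ be the scalar Halley iterates for $\varphi$ from $y^0=0$. Each Halley step for a quadratic cubes the ratio $(r_1-y)/(r_2-y)$, as substitution shows. Hence $r_1-y^k$ equals the right side of (29).

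Suppose that $\|\mathbf x-\mathbf x^0\|\le y$ and $0<|f(\mathbf x)|\le\varphi(y)$, where $y=y^k$. Put
$$\bar\eta:=\frac{\varphi(y)}{1-y},\qquad \bar b:=\frac{\bar\eta}{2(1-y)}\le\frac14,\qquad \bar s:=\frac{\bar\eta}{1-\bar b}=y^{k+1}-y^k .$$
Under either rule $g\ge1-y$, so $\eta\le\bar\eta$. The number $b:=F(\eta)/F(0)$ satisfies $|b|\le\eta/(2g)\le\bar b$. The step (3) is $s\mathbf e$ with $s=\eta/(1-b)$. Thus $0<s\le\bar s$ and $|s-\eta|=s|b|\le\bar s-\bar\eta$.

The point $s$ is the zero of the linear function interpolating $F$ at $0$ and $\eta$. The interpolation error formula, and (11) applied to $\varphi$, give
$$|F(s)|\le\tfrac12s|s-\eta|\le\tfrac12\bar s(\bar s-\bar\eta)=\varphi(y^{k+1}).$$
By induction, $\|\mathbf x^{k+1}-\mathbf x^k\|\le y^{k+1}-y^k$ and $|f(\mathbf x^k)|\le\varphi(y^k)$ for all $k$. This proves convergence and (29). Equality holds for $f(\mathbf x)=\varphi(x_1)$, started at $\mathbf 0$ with gradient directions.

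Finally, $g\ge1-r_1>0$ and $s\le\frac43\eta$, so $|F(s)|\le s^2\eta/(4g)=O(|f(\mathbf x)|^3)$. The second paragraph of the proof of Lemma 3 gives the order. $\square$

## 5. Comparison of criteria

The constant in (7) satisfies $C^2\ge M^2+2N/(3L)$. Hence $M\le C_0<C$ whenever $N>0$. Since $R$ is increasing, Theorem 3 and Corollary 1(1) contain Theorems 1 and 2 of [6] respectively, with weaker criteria and smaller balls. Theorem 1 needs the Hessian bound on a larger ball, but places no restriction on $N$.

For $n=1$, Corollary 1(2) with $p=1$ gives the cubic-polynomial criterion of [8, Theorem 5], and Corollary 1(3) gives the Smale-type criterion of [8, Theorem 6]. In both cases the hypothesis on $f''(\mathbf y)-f''(\mathbf x)$ is no longer needed for convergence, and the borderline case is included. One may also use $\ell(t)=\min\{M,M_0+Nt\}$, which combines the quadratic and cubic majorants. We do not cover the general convex majorants of [8]. Nor do we compare with criteria that use further data, such as the centre-Lipschitz constant of $\nabla f$ in [1].

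**Example 1.** Let $\mathbf a$ be a unit vector, $0<B<\frac12$, $\mathbf x^0=\mathbf 0$, and
$$f(\mathbf x)=B-x_1+\varepsilon^2\bigl(1-\cos(\mathbf a\cdot\mathbf x/\varepsilon)\bigr).$$
For small $\varepsilon$ the best constants on any ball of radius at least $B$ are $L=M=1$ and $N=1/\varepsilon$. So (7) and the cubic-polynomial criteria of [8], [9] fail as $\varepsilon\to0$. Corollary 1 gives cubic convergence along the gradient for every $\varepsilon>0$. If $B\le h_*$, Theorem 1 gives it for every choice of directions satisfying (5).

## 6. Conclusions

When only the data $M,L,B$ are used, the largest constants in the convergence criterion are as follows.

| Method | Directions | Largest constant for $MLB$ | Radius of $X_0$ used |
|---|---|---|---|
| Halley (2) | gradient | $1/2$ | $R(MLB)$ |
| Halley (2) | cone of half-angle at most $18^\circ$ | $1/2$ | $5B$ |
| Halley (2) | arbitrary cone, $n\ge2$ | $(\sqrt{41}-5)/4$ | $5B$ |
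| quasi-Halley (3) | gradient or arbitrary cone | $1/2$ (proved for $MLB<1/2$) | $R(MLB)$ |

Under these criteria, additional smoothness is needed only for the cubic order of (2), and is not needed for that of (3). We have not determined the best constant for each fixed cone of intermediate aperture, or the best radius in Theorem 1.

## Appendix A: Proof of Lemma 4

Since $\ell$ is nondecreasing, $mt\le\omega(t)\le\delta t$ on $[0,1]$. Thus $\eta\le1-m/2$, so $m\eta\le\frac12$ and $s\le\frac43\eta$. Also $s\le1$, because $\eta\le 1-m/2\le1-m\eta/2$.

Let $I$ denote the integral in (25b). The hypothesis on $s$ gives $s-\eta\le\frac12m\eta s$. So (25b) follows from
$$J:=4m\eta+\bar ms+8I/s\le4 . \tag{A.1}$$
In each case we prove (A.1) and find a number $\beta$ such that
$$0\le\beta\le\delta,\qquad \eta\le1-\beta/2,\qquad \delta-\beta\le\beta-m . \tag{A.2}$$

*Case (A).* Put $\beta:=(m+2\delta)/3$. By concavity,
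$$\omega(t)=t\int_0^1\ell(tu)\,du\ge t\bigl((1-t)m+t\delta\bigr).$$
Hence $\int_0^1\omega\ge m/6+\delta/3=\beta/2$. Together with $m\le\delta$, this gives (A.2). Concavity also gives $m+\bar m\le2\delta$. Next,
$$I=\int_0^{s/2}u\,\bigl[\ell(\tfrac s2-u)+\ell(\tfrac s2+u)\bigr]\,du ,$$
and the bracket is nonincreasing in $u$. By Chebyshev's integral inequality, $I\le\frac14s\,\omega(s)\le\frac14\delta s^2$. Therefore
$$J\le4m\eta+(4\delta-m)s\le4m\eta+\tfrac43(4\delta-m)\eta=8\beta\eta\le4\beta(2-\beta)\le4 .$$

*Case (B).* Put $y:=1/(1-\gamma)\in(1,\sqrt2\,]$, $v:=(1+y)^2\in(4,6)$ and $\beta:=my$. Direct computation gives
$$\eta=1-\beta/2,\qquad \delta=\beta(1+y)/2,\qquad \bar m=\beta y^2 .$$
Then $0\le\delta-\beta=\beta(y-1)/2\le\beta(y-1)/y=\beta-m$, which gives (A.2).

From $\delta\le1$ we get $\beta\le2/(1+y)\le1$. As $\beta(1-\beta/2)$ increases on $[0,1]$, it follows that $\beta\eta\le2y/v$. Consequently
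$$m\eta\le\frac2v,\qquad s\le\frac{v\eta}{v-1},\qquad \beta s\le\frac2{y+2}.$$
By convexity $\ell(u)\le m+(\bar m-m)u$, so $8I/s\le2ms+(\bar m-m)s^2$. Thus
$$J\le\frac8v+(\bar m+2m)s+(\bar m-m)s^2 .$$
Since $y^3+2-y(y+2)=(y-1)(y^2-2)\le0$,
$$(\bar m+2m)s=\beta s\,\frac{y^3+2}{y}\le\frac{2(y^3+2)}{y(y+2)}\le2 .$$
For the last term we use three elementary bounds:

- $\beta\eta^2=\beta(1-\beta/2)^2\le\frac8{27}$ for $0\le\beta\le1$;
- $v^3/(v-1)^2\le9$ for $4\le v\le6$;
- $y+1+1/y\le\frac34(y+3)$ for $1\le y\le4$.

They give
$$(\bar m-m)s^2=\beta s^2(y-1)\Bigl(y+1+\frac1y\Bigr)\le\frac8{27}\cdot\frac9v\cdot\frac34(y-1)(y+3)=2-\frac8v .$$
Hence $J\le4$.

*Proof of (25a).* By (A.2) and $\delta\le1$,
$$\frac1s\ge\frac1\eta-\frac m2\ge1+\frac{\beta^2}4+\frac{\beta-m}2\ge1+\frac{\beta^2}4+\frac{\delta-\beta}2\ge1+\frac{\delta^2}4 .$$
Therefore $\omega(s)\le\delta s\le\delta/(1+\delta^2/4)\le\frac45$, and $\omega(s)^2\le\delta^2s\le4(1-s)$. $\square$
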